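# The large-sample limit of linear quadratic control with Koopman operator learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to control a nonlinear system is to fit a linear model in a lifted space and apply its linear quadratic regulator (LQR). Such models generally remain biased, however many data and features are used. We determine the feedback that this procedure learns in the limit, for kernel and Nyström liftings. For a plant excited by white noise along an ergodic trajectory, with a square-summable mean output, the learned infinite-horizon feedback converges to an explicit law that does not depend on the kernel. This law combines the exact nonlinear mean free response with a single averaged impulse response. We assume neither Koopman invariance nor stabilizability of the learned model, and we give finite-sample rates under smoothness conditions. On the true plant, the excess cost is at most quadratic in the state dependence of the input response. For controllable plants in dimension at least two, with additive input and a smooth invertible Lipschitz drift, the limit is optimal for all quadratic costs only if the plant is affine. It can also destabilize a plant that reaches the origin in two steps without control. The main tool is a perturbation bound for the LQR gain that involves no stability margin.

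## 1 Introduction

The Koopman approach replaces the state of a nonlinear system by a family of observables and describes their evolution with a linear model. When the input also enters this model linearly, a nonlinear feedback can be designed by solving one Riccati equation [2, 3]. This simplicity has made lifted linear models widely used in data-driven control; see [4] for a survey.

Kernel methods provide rich observables, and the Nyström method makes them affordable [5, 6]. Caldarelli et al. [1] combined the two with the LQR. For a fixed dataset, they proved that the Nyström controller approaches the exact kernel controller as the number of landmarks grows. Both controllers are evaluated on the learned model, which is assumed stabilizable and detectable. Their analysis leaves open what either controller does on the plant. The question arises in their own scalar benchmark, where both level off at about 13% error relative to the optimal input.

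Recent work shows that convergence of the model to the plant cannot answer it. Shang et al. [7] and Heeg and Worthmann [8] proved that an exact lifted linear model containing the state exists only for linear systems driven by autonomous nonlinear ones. The convergence theory for autonomous systems [9] therefore does not carry over. Available closed-loop guarantees assume a small model error [10, 11], or use bilinear and switching models instead [4, 12, 13]. Yet an inexact model may still produce a good controller, and to our knowledge the limit of the controller itself has not been identified.

In this paper, we identify it. Let $y_t(x)$ be the mean output of the randomly excited plant, $t$ steps after it starts from $x$. Let $H_t$ be its impulse response, averaged over the training data. We prove that the learned feedback at $x$ converges to the first entry of the solution of

$$
\min_{u_0,u_1,\dots}\ \sum_{t\ge0}\Big|y_t(x)+\sum_{s<t}H_{t-s}u_s\Big|^2+|u_t|^2 .
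$$

The architecture of this law is old. A nonlinear free response combined with a linear forced response is the basis of García's nonlinear dynamic matrix control [14], and $H$ is the best linear approximation used in system identification [15]. What is new is that Koopman LQR converges to it.

Our contributions are as follows:

- we show that the learned model is stable with high probability, so that stabilizability and detectability need not be assumed;
- we prove a perturbation bound for the LQR gain which, unlike those in [1, 16, 17], needs no stability margin;
- we prove convergence of the learned feedback, including in the undiscounted case, and give finite-sample rates;
- we bound the resulting cost on the true plant, and characterize the plants with additive input for which the limit is optimal;
- we show by example that lifting can turn a stabilizing design into a destabilizing one.

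Section 2 fixes the setting. Sections 3 and 4 describe the estimator, the controller and its candidate limit. Section 5 states the results, and Section 6 gives two examples. The proofs for Section 5 are in the appendices.

## 2 Background and notation

We consider the plant

$$
x_{t+1}=f(x_t,u_t,w_t),\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^p, \tag{1}
$$

where $f$ is measurable and the noise $(w_t)$ is i.i.d. The noise may be absent, so the plants $f=g(x)+\mathfrak Bu$ of [1] are included. For $c:\mathbb R^d\to\mathbb R^q$ and $\theta\in(0,1]$, the objective is

$$
J=\sum_{t\ge0}\theta^{2t}\big(|c(x_t)|^2+|u_t|^2\big). \tag{2}
$$

The usual LQR objective has $\theta=1$ and $c(x)=Q^{1/2}x$. The input weight is absorbed in the units of $u$.

Let $k$ be a kernel on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\psi(x)=k(x,\cdot)$.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. The symbol $\|\cdot\|$ denotes the operator norm or the $\ell^2$ norm of a sequence. Sequences are indexed by $t\ge0$. Convolution is $(H*u)_t=\sum_{s\le t}H_{t-s}u_s$, and the *symbol* of $H$ is $H(\omega)=\sum_tH_te^{it\omega}$. Operators act on vector-valued functions componentwise. A bounded map $\ell^2(\mathbb R^q)\to\mathbb R^p$ extends with the same norm to $\ell^2(\mathcal E^q)\to\mathcal E^p$ for any Hilbert space $\mathcal E$, and we keep its name.

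## 3 Koopman system identification

### 3.1 Regression problem

The data are transitions $(x_i,u_i,x_i')$, $i=1,\dots,n$. Let $V\subset\mathcal H$ be a finite-dimensional subspace, possibly depending on the data, with orthogonal projector $\Pi$. For $\gamma\in(0,1]$, the operators $A:V\to V$, $B:\mathbb R^p\to V$ and $C:V\to\mathbb R^q$ minimize

$$
\frac1n\sum_i\|\Pi\psi(x_i')-A\Pi\psi(x_i)-Bu_i\|_{\mathcal H}^2+\gamma\big(\|A\|_{\rm HS}^2+\|B\|_{\rm HS}^2\big), \tag{3}
$$

$$
\frac1n\sum_i|c(x_i')-C\Pi\psi(x_i')|^2+\gamma\|C\|_{\rm HS}^2 . \tag{4}
$$

If $V$ is spanned by the features of $m$ landmarks, this is the estimator of [1] with shared input and output landmarks. If $V$ contains the features of all the data, it is the exact kernel estimator.

Let $\hat M=\frac1n\sum_i\psi(x_i)\otimes\psi(x_i)$. The subspace enters our results only through

$$
\varepsilon_m=\|(I-\Pi)\hat M^{1/2}\| .
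$$

This quantity is zero for the exact kernel. For landmarks drawn uniformly from $x_1,\dots,x_n$, it satisfies $\varepsilon_m^2=O_P(m^{-1}\log m)$ whatever the data [1, Appendix B.2], [5].

### 3.2 Action on observables

For a function $h$, let $(Th,\beta h)$ be the minimizer over $(\phi,b)\in V\times\mathbb R^p$ of

$$
\frac1n\sum_i\big(\theta h(x_i')-\phi(x_i)-b^Tu_i\big)^2+\gamma\big(\|\phi\|_{\mathcal H}^2+|b|^2\big). \tag{5}
$$

Expanding (3) in an orthonormal basis of $V$ gives $T|_V=\theta A^*$ and $\beta|_V=\theta B^*$. If $h$ has $q$ components, $\beta h$ denotes the $q\times p$ matrix with rows $(\beta h_j)^T$. We write $\hat c=C\Pi\psi(\cdot)\in V^q$.

## 4 Koopman LQR and its limit

**The learned feedback.** Let $K$ be the infinite-horizon LQR gain of $(\theta A,\theta B)$ with weights $C^*C$ and $I$. The feedback applied to the plant is $\hat\pi(x)=K\Pi\psi(x)$. We set $\hat\pi=0$ if $K$ is undefined.

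**LQR in terms of forecasts.** Let $H\in\ell^2$ be a sequence of $q\times p$ matrices with $H_0=0$. For $y\in\ell^2(\mathbb R^q)$, the problem

$$
\min_u\ \|y+H*u\|^2+\|u\|^2 \tag{6}
$$

has a unique solution. We denote its first entry by $-\Lambda_Hy$. The map $\Lambda_H$ is linear, has norm at most one, and ignores $y_0$ (Lemma 13). If $\theta A$ is stable, eliminating the state from the LQR problem gives

$$
\hat\pi=-\Lambda_{\hat H}\hat y,\qquad \hat y_t=T^t\hat c,\qquad \hat H_0=0,\qquad \hat H_{t+1}=\beta\hat y_t. \tag{7}
$$

**The limit feedback.** Run (1) from $x_0\sim\mu$, the law of the training states. Use i.i.d. inputs distributed as in training, with covariance $\Sigma$. Define

$$
y_t(x)=\theta^t\,\mathbb E[c(x_t)\mid x_0=x],\qquad H_t=\theta^t\,\mathbb E[c(x_t)u_0^T]\,\Sigma^{-1}, \tag{8}
$$

$$
\pi_\infty(x)=-\Lambda_H\,y(x). \tag{9}
$$

The kernel, the landmarks and the regularization do not appear in (9).

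## 5 Theoretical analysis

**Layout.** Section 5.1 lists the hypotheses. Section 5.2 establishes a contraction property of the learned model, and Section 5.3 turns it into a perturbation bound. Section 5.4 contains the convergence theorems. Section 5.5 concerns the cost on the true plant.

### 5.1 Hypotheses

**Assumption 1 (Sampling).** The inputs $u_i$ are i.i.d., with mean zero and covariance $\Sigma\succ0$, and $x_i'=f(x_i,u_i,w_i)$. With probability $1-r$ the next state is $x_{i+1}=x_i'$. Otherwise it is drawn afresh from a fixed law. The initial state, inputs, noises and restarts are independent. The chain $(x_i)$ is stationary and ergodic with law $\mu$, and $0\le r\le1-\theta^2$.

The case $r=0$ is one long trajectory and allows $\theta=1$. With a discount, the experiment may be restarted. Proposition 12 shows that the restriction on $r$ cannot simply be removed.

**Assumption 2 (Kernel).** The kernel is continuous, $k(x,x)\le1$, and $\mathcal H$ is dense in $L^2(\mu)$.

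Gaussian and Matérn kernels satisfy this for every $\mu$.

The population versions of $T$ and $\beta$ are

$$
\bar Th(x)=\theta\,\mathbb E\,h(f(x,u,w)),\qquad \bar\beta h=\theta\,\Sigma^{-1}\mathbb E[u_1h(x_1')] .
$$

The law $\mu'$ of $x_1'$ satisfies $(1-r)\mu'\le\mu$. Hence

$$
\|\bar Th\|_\mu\le\frac{\theta}{\sqrt{1-r}}\|h\|_\mu\le\|h\|_\mu,\qquad |\bar\beta h|\le\lambda_{\min}(\Sigma)^{-1/2}\|h\|_\mu .
$$

By the Markov property, $y_t=\bar T^tc$ and $H_{t+1}=\bar\beta y_t$.

**Assumption 3 (Finite cost of the mean response).** $\sum_{t\ge0}\|y_t\|_\mu^2<\infty$.

This gives $H\in\ell^2$ and makes (9) well defined in $L^2(\mu)$. It holds for every $c\in L^2(\mu)$ when $\theta^2<1-r$. For $\theta=1$, it holds if the chain is geometrically ergodic and $c$ has mean zero and a moment of order above two. The mean vanishes, for instance, for an odd plant with symmetric excitation and linear $c$.

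**Assumption 4 (Regularization and landmarks).** Let $M=\mathbb E\hat M$. As $n\to\infty$, we have $\gamma\to0$ and $\sqrt n\,\gamma\to\infty$. Moreover, $\|\hat M-M\|/\gamma\to0$ and $\varepsilon_m\to0$ in probability.

By the ergodic theorem, the conditions on $\gamma$ hold whenever it decreases slowly enough. For a geometrically ergodic chain, $\|\hat M-M\|=O_P(n^{-1/2})$, so the first two conditions imply the third. For uniform landmarks, the last condition only asks that $m\to\infty$.

### 5.2 Stability of the learned model

On $\mathcal H$, define $\|h\|_n^2=\frac1n\sum_ih(x_i)^2+\gamma\|h\|_{\mathcal H}^2$. Set $\sigma^2=\lambda_{\min}(\Sigma)/4$.

**Lemma 5 (Contraction).** *Under Assumptions 1, 2 and 4, with probability tending to one,*

$$
\|Th\|_n^2+\sigma^2|\beta h|^2\le(1-\gamma/8)\,\|h\|_n^2\qquad\text{for all }h\in\mathcal H. \tag{10}
$$

*In particular, $\theta A$ is stable and (7) holds.*

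*Proof.* See Appendix B. ∎

The lemma applies even when the target is an unstable equilibrium. Stabilizability of the learned model thus says nothing about the plant. The mechanism is related to the stability of Yule–Walker estimates and of regularized linear fits [18].

### 5.3 Perturbation analysis for the LQR gain

For $\theta=1$, the constant observable satisfies $\bar T1=1$ and $\bar\beta1=0$. The limit model therefore has an uncontrollable eigenvalue on the unit circle, and the Riccati perturbation bounds in [1, 16, 17] do not apply to it. We use (10) instead.

**Theorem 6 (Perturbation without a stability margin).** *Let $\mathcal E$ be a Hilbert space. Let $T:\mathcal E\to\mathcal E$ and $\beta:\mathcal E\to\mathbb R^p$ be linear, with $\|T\|<1$ and $\|Th\|^2+\sigma^2|\beta h|^2\le\|h\|^2$. Given $\hat c\in\mathcal E^q$, define $\hat y$ and $\hat H$ as in (7).*

*Let $H\in\ell^2$ with $H_0=0$, and let $\eta=(\eta_t)_{t\ge1}$ be square summable in $\mathcal E^q$. With $\eta_0=\hat c$, define the one-step residuals*

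$$
\rho_t=T\eta_{t-1}-\eta_t,\qquad \rho_t'=\beta\eta_{t-1}-H_t,\qquad t\ge1 .
$$

*Then*

$$
\|\Lambda_{\hat H}\hat y-\Lambda_H\eta\|\le\sum_{t\ge1}(1+\sqrt t)\|\rho_t\|+\|\eta\|\Big(\frac1\sigma\sum_{t\ge1}\|\rho_t\|+\|\rho'\|\Big). \tag{11}
$$

*Proof.* See Appendix A. ∎

The bound has no smallness condition and does not involve $1-\|T\|$. It also tests the learned operator only along the chosen sequence $\eta$. For this reason we need neither convergence in operator norm nor invariance of $\mathcal H$.

### 5.4 Convergence analysis for the feedback

**Theorem 7 (The limit of Koopman LQR).** *Under Assumptions 1–4, $\|\hat\pi-\pi_\infty\|_\mu\to0$ in probability.*

*Proof.* See Appendix C.1. ∎

For a rate, we assume that the forecasts lie in $\mathcal H$. Let $\mathcal N(\gamma)=\operatorname{tr}\big(M(M+\gamma I)^{-1}\big)$.

**Theorem 8 (Convergence rate for $\hat\pi-\pi_\infty$).** *Let Assumptions 1 and 2 hold, with $r=0$ and bounded inputs. Suppose that the transition operator of $(x_i)$ has spectral radius below one on the mean-zero functions of $L^2(\mu)$. Suppose also that each $y_t$ agrees on $\operatorname{supp}\mu$ with an element of $\mathcal H^q$, and that*

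$$
\sum_{t\ge0}(1+\sqrt t)\|y_t\|_{\mathcal H}<\infty .
$$

*Identify $\pi_\infty$ with the resulting element of $\mathcal H^p$. There is a constant $L$, independent of $n$, $\gamma$ and $V$, such that*

$$
\|\hat\pi-\pi_\infty\|_\mu^2+\gamma\|\hat\pi-\pi_\infty\|_{\mathcal H}^2\le L(\gamma+\varepsilon_m^2)
$$

*with probability at least $1-L(1+\mathcal N(\gamma))/(n\gamma)$.*

*Proof.* See Appendix C.2. ∎

Suppose $\mathcal N(\gamma)=O(\gamma^{-a})$ with $0<a\le1$. Take $\gamma$ to be a large multiple of $n^{-1/(1+a)}$, and use of order $\gamma^{-1}\log n$ uniform landmarks. At any fixed confidence level, the squared error is then $O(n^{-1/(1+a)})$. This is the usual rate of a single well-specified kernel regression [19], so the infinite horizon costs only a constant factor.

When $\varepsilon_m^2=O_P(\gamma)$, the errors are bounded in $\mathcal H$ and hence equicontinuous. Convergence is then uniform on compact subsets of $\operatorname{supp}\mu$.

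### 5.5 Analysis of the objective on the true plant

In this subsection the plant is deterministic. Let $X$ and $\mathcal U$ be sets with $f(X\times\mathcal U)\subset X$, such that the training inputs take values in $\mathcal U$.

Consider two trajectories from the same point of $X$, whose $\mathcal U$-valued inputs differ only at time zero. Let $\delta_t$ be numbers such that, for all such pairs,

$$
\big|\theta^t\big(c(x_t)-c(\tilde x_t)\big)-H_t(u_0-\tilde u_0)\big|\le\delta_t|u_0-\tilde u_0| . \tag{12}
$$

Set $\delta=\sum_{t\ge1}(1+\sqrt t)\delta_t$. This measures how far the input response is from its average. It does not restrict the nonlinearity of the free response.

**Theorem 9 (Cost on the true plant).** *Assume $H\in\ell^2$ and $\delta\le1/3$, and put $\kappa^2=1+\|H\|^2$. Let $x_0\in X$ satisfy $y(x_0)\in\ell^2$. Consider a trajectory from $x_0$ with $u_t\in\mathcal U$ and $|u_t-\pi_\infty(x_t)|\le\epsilon$ for all $t$. Let $J$ be its cost, and let $J^\star$ be the infimum of (2) over all $\mathcal U$-valued inputs from $x_0$.*

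*If $\theta<1$, then*

$$
J-J^\star\le9\delta^2J^\star+\frac{9\delta^2\operatorname{tr}\Sigma+4\kappa^2\epsilon^2}{1-\theta^2}.
$$

*If $\theta=1$, then*

$$
\limsup_{N\to\infty}\frac1N\sum_{t<N}\big(|c(x_t)|^2+|u_t|^2\big)\le\big(3\delta\sqrt{\operatorname{tr}\Sigma}+2\kappa\epsilon\big)^2 .
$$

*Proof.* See Appendix D. ∎

In the setting of Theorem 8, this applies to $u_t=\hat\pi(x_t)$ with $\epsilon\to0$, provided the closed loop stays in a compact subset of $\operatorname{supp}\mu$ and its inputs stay in $\mathcal U$. If $\delta=0$, Koopman LQR is then asymptotically optimal, even when no finite-dimensional Koopman embedding exists.

In [1], lifted linear models are motivated by their empirical success on plants $g(x)+\mathfrak Bu$. The next result determines when they are optimal in this class.

**Theorem 10 (When the limit is optimal).** *Let $f=g(x)+\mathfrak Bu$, with $d\ge2$ and $\mathfrak B\ne0$. Let $g$ be a $C^1$ diffeomorphism of $\mathbb R^d$ with bounded derivative. Fix a sampling scheme as in Assumption 1, with $\int|x|^2d\mu<\infty$. The following are equivalent.*

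1. *For all sufficiently small $\theta$, all $c(x)=Q^{1/2}x$ with $Q\succ0$, and all $x$, the value $\pi_\infty(x)$ is the first entry of an optimal input for the true plant.*
2. *There are a subspace $\mathcal R\supset\operatorname{ran}\mathfrak B$ and a linear map $A_0:\mathcal R\to\mathcal R$ such that $g(x+v)=g(x)+A_0v$ for all $x\in\mathbb R^d$ and $v\in\mathcal R$.*

*If these conditions fail, $\mu$ has full support, and Assumptions 2 and 4 hold, then Koopman LQR is inconsistent. That is, for some $\theta$ and $Q$, the excess cost of $\hat\pi$ averaged over $x_0\sim\mu$ exceeds a positive constant with probability tending to one.*

*Proof.* See Appendix E. ∎

Under condition 2, the states reachable in $t$ steps lie in $g^t(x)+\mathcal R$. If one such reachable set has an interior point, $g$ must be affine. Condition 2 is the structure shown in [7, 8] to be necessary for exact prediction. Theorem 10 shows that it is necessary even if one asks only for the right feedback.

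## 6 Examples

### 6.1 Lifting can destroy stability

Consider the plant with state $x=(s,v)$ and dynamics

$$
s_{t+1}=u_t,\qquad v_{t+1}=\varphi(s_t)+u_t,\qquad \varphi(s)=6s^3-\tfrac{18}{5}s .
$$

With zero input, it reaches the origin in two steps. Take $\theta=1$, $c(x)=x$ and a Matérn kernel. Train on one stationary trajectory, with inputs uniform on $[-1,1]$. The support of $\mu$ is

$$
X=\{(s,s+\varphi(s')):|s|,|s'|\le1\}.
$$

**Proposition 11.** *Let $\gamma\to0$, $\sqrt n\,\gamma\to\infty$ and $\varepsilon_m^2=O_P(\gamma)$. With probability tending to one, $\hat\pi$ has infinite cost from every initial state in $X$ with $s\in[0.2,0.4]$. With probability tending to one, the LQR of the unlifted least-squares model, fitted to the same data, is exponentially stabilizing on $X$.*

*Proof.* We have $\mathbb E\varphi(u)=\mathbb E[u\varphi(u)]=0$. Hence $y_1=(0,\varphi(s))^T$ and $H_1=(1,1)^T$, while $y_t=0$ and $H_t=0$ for $t\ge2$. Problem (6) reduces to minimizing $2u_0^2+(\varphi(s)+u_0)^2$, so

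$$
\pi_\infty(x)=\tfrac65s-2s^3 .
$$

The chain forgets its initial state in two steps, and the $y_t$ are polynomials on the compact set $X$. Since $\mathcal N(\gamma)\le1/\gamma$, Theorem 8 gives $\hat\pi\to\pi_\infty$ uniformly on $X$, in probability.

The cubic maps $[0.2,0.4]$ onto $[0.224,0.352]$, and $X$ is invariant under inputs in $[-1,1]$. Once the uniform error is below $0.02$, the coordinate $s_t$ therefore stays in $[0.2,0.4]$ forever.

For the unlifted fit, $\mathbb E_\mu[\varphi(s)x]=0$. The estimated state matrix thus tends to zero, and so does the gain $K$. On $X$ we have $|x_{t+2}|=O(|u_t|+|u_{t+1}|)=O(|K||x_t|)$, which proves the second claim. ∎

Learned controllers that stabilize their latent model but not the plant are documented in [10]. Here the plant is stable to begin with, and the failure persists with unlimited data and features.

### 6.2 Restarts without a discount

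Let $x_{t+1}=u_t$, $c(x)=x$ and $\theta=1$. Then $\pi_\infty=0$, which is optimal. Violate Assumption 1 by restarting at every step from the uniform law on $\{-1,0,1\}$. Draw the inputs from the law $\nu=(\frac18,\frac34,\frac18)$ on the same points. Use the exact Gaussian kernel with $k(0,1)=0.8$.

**Proposition 12.** *Let $n\to\infty$ and $\gamma\to0$. With probability tending to one, $A$ is unstable, and every gain that stabilizes $(A,B)$ has norm above a fixed positive constant.*

*Proof.* Identify $V$ with $\mathbb R^3$ through function values, and let $G$ be the Gram matrix. Then $G^{-1}\mathbf 1\approx(1.54,-1.47,1.54)$, so $\nu(G^{-1}\mathbf 1)<0$.

The maps $T$ and $\beta$ depend smoothly on $\gamma$ and on the empirical law of $(x_i,u_i)$, near $\gamma=0$ and the population law. At the population law,

$$
Th=\nu(h)(I+3\gamma G^{-1})^{-1}\mathbf 1 .
$$

Thus $T$ has a simple eigenvalue $\lambda$ near one, with a smoothly varying eigenvector $h$. Its other eigenvalues are near zero.

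At $\gamma=0$, we have $\lambda=1$, $h=\mathbf 1$ and $\beta h=0$ for every nearby empirical law. At the population law, $\partial_\gamma\lambda|_{\gamma=0}=-3\nu(G^{-1}\mathbf 1)=:\lambda'>0$, and $\beta h=0$ for all $\gamma$ by symmetry. Therefore $\lambda-1=\gamma(\lambda'+o_P(1))$ and $\beta h=o_P(\gamma)$. It follows that $\det(I-A)<0$ and that $(I-A)^{-1}B$ stays bounded.

A stabilizing gain must satisfy

$$
0<\det(I-A-BK)=\det(I-A)\big(1-K(I-A)^{-1}B\big).
$$

Hence $K(I-A)^{-1}B>1$, which bounds $\|K\|$ from below. ∎

## 7 Conclusions

We have shown that Koopman LQR with a universal kernel has an explicit large-sample limit. The lifting recovers the nonlinear mean free response exactly, but only the average of the response to inputs. The variation of that response controls the excess cost, and more data or features cannot remove it.

The results assume that the training inputs are independent of the state and that the input and output landmarks are shared. In the undiscounted case they also require an output with mean zero. We have not treated data collected under an unknown feedback.

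## Appendix A. Proof of Theorem 6

We use two classical tools: the Wold decomposition, and the dilation proof of von Neumann's inequality [20].

Let $S$ be the right shift. For $H\in\ell^2$ with $H_0=0$, set

$$
\mathcal G_H=\{(H*u,u):u\in\ell^2,\ H*u\in\ell^2\}.
$$

This subspace of $\ell^2$ is closed, because each entry of $H*u$ depends on finitely many entries of $u$. By the Riesz theorem, there is a sequence $\Theta=(\Xi,U)$ of $(q+p)\times p$ matrices such that, for each $e\in\mathbb R^p$, $\Theta e\in\mathcal G_H$ and

$$
\langle\Theta e,(H*u,u)\rangle=e^Tu_0\qquad\text{on }\mathcal G_H . \tag{13}
$$

Put $\Gamma=\sum_t\Theta_t^T\Theta_t$.

**Lemma 13.**

(a) *The optimal pair $(y+H*u,u)$ of (6) is the projection of $(y,0)$ onto $\mathcal G_H^\perp$. Moreover, $\Lambda_Hy=\sum_{t\ge1}\Xi_t^Ty_t$ and $(1+\|H\|^2)^{-1}I\preceq\Gamma\preceq I$.*

(b) *The columns of $S^s\Theta\Gamma^{-1/2}$, $s\ge0$, form an orthonormal basis of $\mathcal G_H$. Also, $\Theta(\omega)^*\Theta(\omega)=\Gamma$ almost everywhere.*

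(c) *For every $s$, the symbols of $(\Xi_{s+j}\Gamma^{-1/2})_{j\ge0}$ and $(\Xi_{s+j})_{j\ge0}$ have operator norm at most $1+\sqrt s$ almost everywhere.*

*Proof.* (a) Problem (6) asks for the element of least norm in $(y,0)+\mathcal G_H$. This element is orthogonal to $\Theta e$, so (13) gives $e^Tu_0=-\langle\Xi e,y\rangle$. Also $\Xi_0=0$, since $H_0=0$.

The functional in (13) has norm at most $|e|$, so $\Gamma\preceq I$. Taking $u=(e,0,0,\dots)$ in (13) gives $|e|\le\|\Theta e\|(1+\|H\|^2)^{1/2}$.

(b) The space $S\mathcal G_H$ consists of the elements of $\mathcal G_H$ with $u_0=0$. Its orthogonal complement in $\mathcal G_H$ is therefore spanned by the columns of $\Theta$. Since $S$ is an isometry and $\bigcap_sS^s\mathcal G_H=\{0\}$, the shifts of this complement are mutually orthogonal and span $\mathcal G_H$. The Fourier coefficients of $\Theta(\omega)^*\Theta(\omega)$ are the inner products between these shifts.

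(c) By (b), the symbol of $\Xi\Gamma^{-1/2}$ has norm at most one. By Cauchy–Schwarz, its first $s$ terms contribute at most $\sqrt s$. The second claim follows from $\Gamma\preceq I$. ∎

**Lemma 14.** *If $H\in\ell^2$, $\hat H\in\ell^1$ and $H_0=\hat H_0=0$, then $\|\Lambda_{\hat H}-\Lambda_H\|\le\|\hat H-H\|$.*

*Proof.* Let $E=\hat H-H$, let $(\hat\Xi,\hat U)$ be associated with $\hat H$, and let $|e|=1$. Let $(\xi,u)$ be the optimal pair for $(H,y)$, so that $\|(\xi,u)\|\le\|y\|$.

Since $\hat H\in\ell^1$, the pair $(\hat H*u,u)$ lies in $\mathcal G_{\hat H}$. By (13),

$$
e^T(\Lambda_{\hat H}-\Lambda_H)y=\langle\hat\Xi e,y\rangle+e^Tu_0=\langle\hat\Xi e,\xi+E*u\rangle+\langle\hat Ue,u\rangle .
$$

The symbol of $\hat U$ is bounded, so $(H*\hat Ue,\hat Ue)\in\mathcal G_H$. This pair is orthogonal to $(\xi,u)$. Using $\hat\Xi=\hat H*\hat U$, we obtain

$$
e^T(\Lambda_{\hat H}-\Lambda_H)y=\langle E*\hat Ue,\xi\rangle+\langle\hat\Xi e,E*u\rangle .
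$$

By Lemma 13, $|\hat\Xi(\omega)e|^2+|\hat U(\omega)e|^2\le1$. Parseval's identity bounds the right side by

$$
\frac1{2\pi}\int_0^{2\pi}|E(\omega)|\big(|\xi(\omega)|^2+|u(\omega)|^2\big)^{1/2}d\omega\le\|E\|\,\|y\|. \qquad∎
$$

*Proof of Theorem 6.* We may assume that the right side of (11) is finite. By induction,

$$
\hat y_t-\eta_t=\sum_{s=1}^tT^{t-s}\rho_s .
$$

Summing the contraction inequality along an orbit gives $\sum_j|\beta T^jh|^2\le\sigma^{-2}\|h\|^2$. Since $\hat H_t-H_t=\beta(\hat y_{t-1}-\eta_{t-1})+\rho_t'$, it follows that

$$
\|\hat H-H\|\le\sigma^{-1}\sum_s\|\rho_s\|+\|\rho'\| .
$$

We have $\hat H\in\ell^1$ because $\|T\|<1$. Lemma 14 therefore bounds $\|(\Lambda_{\hat H}-\Lambda_H)\eta\|$ by the second term of (11).

It remains to bound the absolutely convergent sum

$$
\Lambda_{\hat H}(\hat y-\eta)=\sum_{s\ge1}\sum_{j\ge0}\hat\Xi_{s+j}^TT^j\rho_s .
$$

The map $h\mapsto\big((I-T^*T)^{1/2}T^ih\big)_{i\ge0}$ is an isometry from $\mathcal E$ into $\ell^2(\mathcal E)$. If it sends $\rho_s$ to $(a_i)_i$, then it sends the inner sum to $\big(\sum_j\hat\Xi_{s+j}^Ta_{i+j}\big)_i$. This is the adjoint of convolution by $(\hat\Xi_{s+j})_j$, applied to $a$. By Lemma 13(c), its norm is at most $(1+\sqrt s)\|\rho_s\|$. Summing over $s$ proves (11). ∎

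## Appendix B. Regression estimates

### B.1 Proof of Lemma 5

Let $\hat M'=\frac1n\sum_i\psi(x_i')\otimes\psi(x_i')$ and $Z=\frac1n\sum_i\psi(x_i)u_i^T$. Let $\mathcal A$ be the event on which the following hold:

- (E1) $\theta^2\hat M'\preceq\hat M+\frac\gamma2I$;
- (E2) $\frac1n\sum_iu_iu_i^T\succeq2\sigma^2I$;
- (E3) $\|(\hat M+\gamma I)^{-1/2}Z\|^2\le\gamma\sigma^2/8$;
- (E4) $M+\gamma I\preceq2(\hat M+\gamma I)$.

**The event has probability tending to one.** Let $\chi_i$ indicate that no restart follows step $i$. Then

$$
\frac1n\sum_i\chi_i\,\psi(x_i')\otimes\psi(x_i')\preceq\hat M+\frac1nI .
$$

The left side differs from $(1-r)\hat M'$ by an average of bounded martingale differences. This average has Hilbert–Schmidt norm $O_P(n^{-1/2})$, and it vanishes if $r=0$. Since $\theta^2\le1-r$ and $\sqrt n\,\gamma\to\infty$, (E1) follows.

The law of large numbers gives (E2). The terms of $Z$ are martingale differences, so $\mathbb E\|Z\|_{\rm HS}^2\le\operatorname{tr}\Sigma/n$. This gives (E3), because $n\gamma^2\to\infty$. Finally, (E4) holds whenever $\|\hat M-M\|\le\gamma$.

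**The contraction holds on $\mathcal A$.** Write

$$
|h|_n^2=\frac1n\sum_i|h(x_i)|^2,\qquad |h|_{n+}^2=\frac{\theta^2}n\sum_i|h(x_i')|^2 .
$$

For $(\phi,b)\in\mathcal H\times\mathbb R^p$, define

$$
\iota(\phi,b)=\Big(n^{-1/2}\big(\phi(x_i)+b^Tu_i\big)_i,\ \sqrt\gamma\,\phi,\ \sqrt\gamma\,b\Big)\in\mathbb R^n\oplus\mathcal H\oplus\mathbb R^p .
$$

Put $a=\gamma/8$. By (E2) and (E3),

$$
\|\iota(\phi,b)\|^2\ge\|\phi\|_n^2-2\sqrt a\,\sigma\|\phi\|_n|b|+2\sigma^2|b|^2\ge(1-a)\|\phi\|_n^2+\sigma^2|b|^2 . \tag{14}
$$

Let $\mathsf P$ be the orthogonal projector onto $\iota(V\times\mathbb R^p)$. By (5), $\iota(Th,\beta h)=\mathsf P\tau_h$, where $\tau_h=\big(n^{-1/2}(\theta h(x_i'))_i,0,0\big)$. Hence

$$
(1-a)\|Th\|_n^2+\sigma^2|\beta h|^2\le|h|_{n+}^2 . \tag{15}
$$

For $h\in\mathcal H$, condition (E1) and the bound $\|h\|_n^2\le2\|h\|_{\mathcal H}^2$ give

$$
|h|_{n+}^2\le\|h\|_n^2-\tfrac\gamma2\|h\|_{\mathcal H}^2\le(1-2a)\|h\|_n^2 .
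$$

Since $(1-2a)/(1-a)\le1-a$, inequality (10) follows. ∎

### B.2 One-step error

For $h\in\mathcal H$, let $\zeta_i=\theta h(x_i')-\bar Th(x_i)-(\bar\beta h)^Tu_i$. This variable has mean zero given $x_i$ and the past, and $\mathbb E[\zeta_iu_i]=0$. Define

$$
\mathfrak n(h)=\Big\|(M+\gamma I)^{-1/2}\frac1n\sum_i\zeta_i\psi(x_i)\Big\|_{\mathcal H}+\Big|\frac1n\sum_i\zeta_iu_i\Big| .
$$

For vector-valued $h$, sum over the components. All interactions between state and input are contained in $\zeta_i$, so the regression treats them as noise.

**Lemma 15.** *On $\mathcal A$, the following bounds hold with constants depending only on $\sigma$. For $h,\phi\in\mathcal H$,*

$$
\|Th-\phi\|_n+|\beta h-\bar\beta h|\lesssim|\bar Th-\phi|_n+(\sqrt\gamma+\varepsilon_m)\big(\|\phi\|_{\mathcal H}+\|h\|_{\mathcal H}\big)+\mathfrak n(h). \tag{16}
$$

*For $\phi\in\mathcal H^q$,*

$$
\|T(\hat c-\phi)\|_n+|\beta(\hat c-\phi)|\lesssim|c-\phi|_{n+}+(\sqrt\gamma+\varepsilon_m)\|\phi\|_{\mathcal H}. \tag{17}
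$$

*Proof.* Let $b=\bar\beta h$, so that $|b|\lesssim\|h\|_{\mathcal H}$. Write $\tau_h=\iota(\phi,b)+\tau'+\tau''$, where

$$
\tau'=\Big(n^{-1/2}\big((\bar Th-\phi)(x_i)\big)_i,\,-\sqrt\gamma\phi,\,-\sqrt\gamma b\Big),\qquad \tau''=\big(n^{-1/2}(\zeta_i)_i,0,0\big).
$$

Then

$$
\iota(Th-\phi,\beta h-b)=-(I-\mathsf P)\iota(\phi,b)+\mathsf P\tau'+\mathsf P\tau'' .
$$

The first term has norm at most $\|(I-\Pi)\phi\|_n\le(\sqrt\gamma+\varepsilon_m)\|\phi\|_{\mathcal H}$. The second has norm at most $\|\tau'\|$. For the third, (14) and (E4) give

$$
\|\mathsf P\tau''\|\le\sup_{\|\iota(\phi',b')\|\le1}\frac1n\sum_i\zeta_i\big(\phi'(x_i)+b'^Tu_i\big)\lesssim\mathfrak n(h).
$$

Applying (14) once more proves (16).

For (17), compare $\hat c$ with $\Pi\phi$ in (4). This gives

$$
|\hat c-c|_{n+}\le|\Pi\phi-c|_{n+}+\sqrt\gamma\|\phi\|_{\mathcal H}.
$$

Now use $|(I-\Pi)\phi|_{n+}\le\|(I-\Pi)\phi\|_n$ and apply (15) to $\hat c-\phi$. ∎

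## Appendix C. Convergence of the feedback

On $\mathcal A$, we apply Theorem 6 with $\mathcal E=(\mathcal H,\|\cdot\|_n)$. By (E4),

$$
\|h\|_\mu^2+\gamma\|h\|_{\mathcal H}^2\le2\|h\|_n^2 . \tag{18}
$$

### C.1 Proof of Theorem 7

For fixed $h\in\mathcal H$, we have $\mathfrak n(h)\to0$ in probability. Its first term is $O_P((n\gamma)^{-1/2})$ by orthogonality of martingale differences, and its second term tends to zero by the ergodic theorem.

The ergodic theorem also gives $|h|_n\to\|h\|_\mu$ and $\lim|h|_{n+}\le\|h\|_\mu$ for each fixed $h\in L^2(\mu)$.

Fix $N\ge1$. By density, choose $\phi_0,\dots,\phi_N\in\mathcal H^q$ with $\|\phi_t-y_t\|_\mu\le N^{-2}$. Set $\eta_t=\phi_t$ for $1\le t\le N$, and $\eta_t=0$ for $t>N$.

Apply (16) with $h=\phi_{t-1}$ and $\phi=\eta_t$. For $t=1$, also use (17) to replace $\hat c$ by $\phi_0$. Recall that $\bar Ty_{t-1}=y_t$ and $\bar\beta y_{t-1}=H_t$. With constants independent of $N$, we obtain

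$$
\|\rho_t\|_n+|\rho_t'|\lesssim N^{-2}+o_P(1),\qquad 1\le t\le N,
$$

$$
\|\rho_{N+1}\|_n+|\rho_{N+1}'|\lesssim N^{-2}+\|y_N\|_\mu+o_P(1).
$$

For $t>N+1$, we have $\rho_t=0$ and $\rho_t'=-H_t$. Moreover, $\|\eta\|\le\big(\sum_t\|y_t\|_\mu^2\big)^{1/2}+1+o_P(1)$.

Theorem 6 and (18) now bound $\|\hat\pi+\Lambda_H\eta\|_\mu$. The bound $\|\Lambda_H\|\le1$ controls $\|\Lambda_H(\eta-y)\|_\mu$. Using $|H_{t+1}|\lesssim\|y_t\|_\mu$, we conclude that

$$
\|\hat\pi-\pi_\infty\|_\mu\lesssim N^{-1/2}+\sqrt N\,\|y_N\|_\mu+\Big(\sum_{t>N}\|y_t\|_\mu^2\Big)^{1/2}+o_P(1).
$$

The sequence $\|y_t\|_\mu^2$ is nonincreasing and summable, so $N\|y_N\|_\mu^2\to0$. Let $n\to\infty$ and then $N\to\infty$. ∎

### C.2 Proof of Theorem 8

Put $\alpha=(1+\mathcal N(\gamma))/(n\gamma)$ and $M_\gamma=M+\gamma I$. We may assume $n\gamma\ge2$, since otherwise the claim is empty for $L\ge2$. Then (E1) always holds.

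The spectral assumption makes correlations summable. Hence, for every Hilbert-valued function $F$,

$$
\mathbb E\Big\|\frac1n\sum_iF(x_i)-\mathbb EF\Big\|^2\lesssim\frac1n\,\mathbb E\|F\|^2 . \tag{19}
$$

In particular,

$$
\mathbb E\|M_\gamma^{-1/2}(\hat M-M)M_\gamma^{-1/2}\|_{\rm HS}^2\lesssim\frac1n\,\mathbb E\|M_\gamma^{-1/2}\psi(x_1)\|_{\mathcal H}^4\le\frac{\mathcal N(\gamma)}{n\gamma}.
$$

Also, $\mathbb E\|M_\gamma^{-1/2}Z\|_{\rm HS}^2=\mathcal N(\gamma)\operatorname{tr}\Sigma/n$. Chebyshev's inequality shows that (E4), then (E3), and also (E2) hold outside an event of probability $O(\alpha)$.

Since the inputs are bounded, $|\zeta_i|\lesssim\|h\|_{\mathcal H}$. Split $\zeta_iu_i$ into a martingale difference and a centered function of $x_i$, and apply (19) to the latter. This gives

$$
\mathbb E\,\mathfrak n(h)^2\lesssim\gamma\alpha\|h\|_{\mathcal H}^2 .
$$

By the inequalities of Minkowski and Chebyshev, $\sum_{t\ge1}(1+\sqrt t)\,\mathfrak n(y_{t-1})\le\sqrt\gamma$ outside an event of probability $O(\alpha)$.

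Take $\eta_t=y_t$ for $t\ge1$. The first terms on the right of (16) and (17) vanish almost surely, so

$$
\|\rho_t\|_n+|\rho_t'|\lesssim(\sqrt\gamma+\varepsilon_m)\big(\|y_{t-1}\|_{\mathcal H}+\|y_t\|_{\mathcal H}\big)+\mathfrak n(y_{t-1}).
$$

Moreover, $\|\eta\|^2\le2\sum_t\|y_t\|_{\mathcal H}^2$. Theorem 6 and (18) complete the proof. ∎

## Appendix D. Proof of Theorem 9

Set $v_t=\theta^tu_t$, $\xi_t=\theta^tc(x_t)$ and $o=(\xi,v)$, so that $J=\|o\|^2$. Let $y^{(s)}=\theta^sy(x_s)$.

**Evolution of the forecasts.** Apply (12) from $x_s$, comparing $u_s$ with a random training input. Average over that input and all later ones. Since training inputs have mean zero, we obtain, for $j\ge1$,

$$
y^{(s+1)}_{j-1}=y^{(s)}_j+H_jv_s+\Delta_j^s,\qquad |\Delta_j^s|\le\delta_j\big(|v_s|^2+\theta^{2s}\operatorname{tr}\Sigma\big)^{1/2}.
$$

In particular, every $y^{(s)}$ lies in $\ell^2$. Iterating and using $\xi_s=y_0^{(s)}$ gives

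$$
S^{*s}\xi=y^{(s)}+H*(S^{*s}v)+F^{(s)},\qquad F^{(s)}_t=\sum_{j=1}^t\Delta_j^{s+t-j}. \tag{20}
$$

Put $e_s=v_s+\Lambda_Hy^{(s)}$. By hypothesis, $|e_s|\le\theta^s\epsilon$.

**A bound on finite horizons.** Let $o^N$ agree with $o$ before time $N$, and continue with the optimal pair of (6) for the forecast $y^{(N)}$. Then $o^N\in\ell^2$. It satisfies (20) for $s\le N$, with $\Delta^i$ replaced by zero for $i\ge N$. Define

$$
\ell_N^2=\sum_{s<N}\theta^{2s},\qquad a_N^2=\|o^N\|^2+\ell_N^2\operatorname{tr}\Sigma .
$$

Then $\|(\Delta_j^s)_{s<N}\|\le\delta_ja_N$.

Let $\mathsf G$ be the orthogonal projector onto $\mathcal G_H$. For $s<N$, (13) and (20) give

$$
\sum_t\Theta_t^To^N_{s+t}=e_s+\sum_{j\ge1}\sum_{i\ge0}\Xi_{i+j}^T\Delta_j^{s+i}.
$$

For $s\ge N$ the left side vanishes, because $S^{*N}o^N\perp\mathcal G_H$. Multiply by $\Gamma^{-1/2}$ and take the $\ell^2$ norm in $s$. Lemma 13 yields

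$$
\|\mathsf Go^N\|\le\kappa\epsilon\ell_N+\delta a_N . \tag{21}
$$

Since $\sum_j\delta_j\le\delta/2$, identity (20) at $s=0$ gives

$$
\|(I-\mathsf G)o^N\|\le\|y(x_0)\|+\tfrac\delta2a_N .
$$

Add the two bounds and use $\frac32\delta\le\frac12$. This gives

$$
\|o^N\|\le2\|y(x_0)\|+\big(3\delta\sqrt{\operatorname{tr}\Sigma}+2\kappa\epsilon\big)\ell_N .
$$

For $\theta=1$, this proves the claim. For $\theta<1$, it shows that $J<\infty$. The derivation of (21) then applies to $o$ itself, with $N=\infty$.

**Comparison with other inputs.** Let $\theta<1$, and let $\tilde o=(\tilde\xi,\tilde v)$ come from any admissible input of finite cost. Changing the inputs one at a time and using (12), we get

$$
\tilde o-o=\big(H*(\tilde v-v),\ \tilde v-v\big)+(R,0),\qquad \|R\|\le\tfrac\delta2\|\tilde v-v\| .
$$

The first summand lies in $\mathcal G_H$. Splitting $o$ along $\mathcal G_H$ and its complement gives

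$$
|\langle o,\tilde o-o\rangle|\le\big(\|\mathsf Go\|+\tfrac\delta2\|o\|\big)\|\tilde o-o\| .
$$

Therefore

$$
J-\|\tilde o\|^2=-2\langle o,\tilde o-o\rangle-\|\tilde o-o\|^2\le\big(\|\mathsf Go\|+\tfrac\delta2\|o\|\big)^2 .
$$

By (21), it follows that

$$
J-J^\star\le2\kappa^2\epsilon^2\ell_\infty^2+\tfrac92\delta^2\big(J+\ell_\infty^2\operatorname{tr}\Sigma\big).
$$

Since $\frac92\delta^2\le\frac12$ and $\ell_\infty^2=(1-\theta^2)^{-1}$, rearranging gives the result. ∎

## Appendix E. Proof of Theorem 10

Let $L_g\ge1$ bound $\|Dg\|$. Throughout, $\theta L_g<1$ and $\theta^2<1-r$. For the randomly excited plant, let

$$
\bar x_t(x)=\mathbb E[x_t\mid x_0=x],\qquad \bar D_t=\mathbb E[x_tu_0^T]\Sigma^{-1}.
$$

Let $D_t(x)=D(g^{t-1})(g(x))\,\mathfrak B$ be the derivative of $x_t$ with respect to $u_0$ along the unforced trajectory. These three quantities and $g^t(x)$ are $O(tL_g^t)$. In particular, $H\in\ell^1$, and $y(x)\in\ell^2$ for every $x$.

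**Condition 2 implies condition 1.** In this case $x_t=g^t(x)+\sum_{s<t}A_0^{t-1-s}\mathfrak Bu_s$. Hence (6) is the true optimal control problem.

**Condition 1 implies condition 2.** Replace $Q$ by $\epsilon^2Q$ and let $\epsilon\to0$. In (6), the sequences $y$, $H$ and the minimizer are all $O(\epsilon)$. Stationarity in $u_0$ gives

$$
\epsilon^{-2}\pi_\infty(x)\to-\sum_{t\ge1}\theta^{2t}\bar D_t^TQ\,\bar x_t(x).
$$

An optimal input for the true plant costs no more than the zero input, whose cost is $O(\epsilon^2)$. Along the optimal trajectory, therefore, $x_t\to g^t(x)$ for each $t$, and $\theta^t|x_t|$ is uniformly bounded. Stationarity in $u_0$ reads

$$
\epsilon^{-2}u_0=-\sum_{t\ge1}\theta^{2t}\Big(\frac{\partial x_t}{\partial u_0}\Big)^TQx_t .
$$

The terms are dominated by a multiple of $(\theta L_g)^t$. The right side thus converges to $-\sum_t\theta^{2t}D_t(x)^TQ\,g^t(x)$.

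By condition 1, the two limits agree for all small $\theta$, so their coefficients agree. The resulting identity is linear in $Q$ and extends to $Q=zz^T$:

$$
\big(z^Tg^t(x)\big)\,z^TD_t(x)=\big(z^T\bar x_t(x)\big)\,z^T\bar D_t\qquad\text{for all }z\in\mathbb R^d. \tag{22}
$$

The matrix $D_t(x)$ has the same rank as $\mathfrak B$. By (22), $\bar D_t$ therefore has a nonzero column $a$. Since $d\ge2$, the set where $g^t(x)\notin\mathbb Ra$ is open and dense. On that set, the linear form $z^Tg^t(x)$ divides the polynomial $(z^T\bar x_t(x))(z^Ta)$, so it divides the first factor. Cancelling it in (22) gives

$$
\bar x_t(x)=\lambda_t(x)g^t(x),\qquad D_t(x)=\lambda_t(x)\bar D_t \tag{23}
$$

for a scalar $\lambda_t(x)$. By continuity, (23) extends to all $x$, with $\lambda_t$ continuous and nonzero. We distinguish two cases.

*Case $\operatorname{rank}\mathfrak B=d$.* For $t=2$, (23) and the surjectivity of $g$ show that $Dg=\lambda G$, for a scalar function $\lambda$ and a fixed invertible matrix $G$. The $i$-th component of $G^{-1}g$ then depends only on the $i$-th coordinate. Thus $\lambda$ depends only on the first coordinate, and also only on the second. It is constant, so $g$ is affine.

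*Case $\operatorname{rank}\mathfrak B<d$.* We show by induction that $D_t\equiv\bar D_t$. For $t=1$, both equal $\mathfrak B$. Suppose the claim holds for all indices below $t$.

Since $D_{s+1}(x)=Dg(g^s(x))D_s(x)$ and $g$ is onto, we have $Dg\cdot\bar D_s\equiv\bar D_{s+1}$ for $s\le t-2$. Consequently,

$$
x_t=g\big(g^{t-1}(x)+\bar D_{t-1}u_0\big)+\sum_{i=1}^{t-1}\bar D_{t-i}u_i .
$$

By (23), $Dg\cdot\bar D_{t-1}$ is everywhere a scalar multiple of $\bar D_t$. Taking expectations in the last display gives

$$
(\lambda_t(x)-1)\,g^t(x)=\bar x_t(x)-g^t(x)\in\operatorname{ran}\bar D_t .
$$

This range is a proper subspace, so $\lambda_t=1$ on a dense set, and hence everywhere. The induction is complete.

It follows that $Dg\cdot\bar D_t\equiv\bar D_{t+1}$ for all $t$. This is condition 2, with $\mathcal R=\sum_t\operatorname{ran}\bar D_t$.

**Inconsistency.** Since $\theta L_g<1$, the functions $\sqrt{J^\star}$ and $\pi_\infty$ are Lipschitz. Optimal inputs exist, by a diagonal argument and Fatou's lemma. The function

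$$
W(x,u)=|c(x)|^2+|u|^2+\theta^2J^\star(f(x,u))-J^\star(x)
$$

is therefore continuous and nonnegative. It vanishes exactly when $u$ is an optimal first input.

If condition 1 fails, then for some $\theta$ and $Q$ we have $W(x,\pi_\infty(x))>0$ on a nonempty open set. The excess cost of $\hat\pi$ from $x$ is at least $W(x,\hat\pi(x))$. By Theorem 7,

$$
\int\min\{1,W(x,\hat\pi(x))\}\,d\mu\ \longrightarrow\ \int\min\{1,W(x,\pi_\infty(x))\}\,d\mu>0
$$

in probability. ∎
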